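# How Many Dummies Hide a Location? A Spectral Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

The PLODA protocol obtains differential privacy without service failures by shuffling bounded location reports with independent dummies. For obfuscation radius $r$ it uses $O(\log(1/\delta)/(r^2\epsilon^2))$ dummies in total. This leaves a basic question:

*How many dummies does a given obfuscator need?*

We answer it, up to powers of $\log(1/\delta)$, for input-independent but arbitrarily correlated dummies, $\epsilon\le1$, and polynomially small $\delta$. For every finite obfuscator with two disjoint report supports, the optimum is given by a factorization quantity, up to a constant change in $\delta$. For translation-invariant obfuscators with density $O(r^{-2})$, it is an explicit Fourier integral. For PLODA's uniform disc, $\Omega(r^{-2}\epsilon^{-4/3})$ dummies are necessary and $O(r^{-2}(\log(1/\delta)/\epsilon)^{4/3})$ suffice. The lower bounds hold even for a trusted dummy generator, while our protocols need no coordination.

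We also determine the optimum over all obfuscators for service regions made of $d$ arbitrary cells. Finally, we construct one dummy pool that is optimal within a constant factor for $O(\sqrt{\log(1/\delta)})$ consecutive dyadic scales of personalized radii at once.

**Keywords:** differential privacy, shuffle model, location data, dummy messages

## 1 Introduction

A location-based service fails when no report of a user is close to that user. Wang et al. [1] showed that local differential privacy makes such failures unavoidable, and proposed PLODA to remove them. Each user reports a point within distance $r$ of the true location, adds dummies, and sends everything through a shuffler. Privacy is paid for in dummy traffic.

**Existing works.** Write $\ell=\ln(26/\delta)$. When reports are uniform on a $1/K$ fraction of the domain, PLODA uses $O(K\ell/\epsilon^2)$ dummies in total. Its analysis is tight for its independent uniform dummies [1, Eq. (6), Prop. 4.5].

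On a finite alphabet, negative binomial padding costs $O(\ell/\epsilon)$ per symbol [6, 8]. Rounding locations to a grid therefore costs $O(\ell/(r^2\epsilon))$ for a single radius.

**The alphabet issue.** Paying per symbol is impossible for the continuous obfuscators of [1]. It is also wasteful when service regions are irregular or have many sizes. To our knowledge, it was open whether any dummies can hide PLODA's own reports with $o(\epsilon^{-2})$ messages.

We show that the answer depends on the *shape* of the report distribution. A disc requires exponent $4/3$. Its inscribed square is smaller, and hence worse under the area bound, but requires only exponent $1$.

**Table 1: Total expected dummies.** All entries assume input-independent dummies, $\epsilon\le1$, and the condition on $\delta$ in the corresponding theorem. $\tilde\Theta$ hides powers of $\ell$.

| Setting | From [1, 6] | This work |
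|---|---|---|
| Uniform on a disc | $O(\ell/(r^2\epsilon^2))$ | $\Omega(r^{-2}\epsilon^{-4/3})$, $O(r^{-2}(\ell/\epsilon)^{4/3})$ |
| Uniform on the inscribed square | $O(\ell/(r^2\epsilon^2))$ | $\tilde\Theta(1/(r^2\epsilon))$ |
| Any $d$ of $Kd$ cells, best obfuscator | $O(K\ell\min\{d/\epsilon,\epsilon^{-2}\})$ | $\tilde\Theta(K\min\{\sqrt d/\epsilon,\epsilon^{-2}\})$ |
| $J$ scales of radii, $\epsilon_i=\Theta(1/(ar_i^2))$ | $O(aJ\ell)$ | $\Omega(a\ell)$, $O(a(\ell+J\sqrt\ell))$ |

Under these assumptions, our contributions are:

- *A lower bound for arbitrary dummies:* a ridge regression attack that works however the dummies are correlated (Theorem 3.3).
- *A matching protocol:* dummies drawn from secret Gaussian intensities are nearly optimal for every finite obfuscator with two disjoint report supports (Theorems 4.2 and 4.3).
- *A Fourier law:* we compute the optimum for shifted randomizers. The uniform, truncated Laplace and truncated Gaussian discs all have exponent $4/3$ (Theorem 4.4, Corollary 4.5).
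- *Personalized services:* we give bounds over all obfuscators for irregular regions and for heterogeneous radii (Theorems 5.1 and 5.2).

**Roadmap.** Section 2 fixes notation. Section 3 defines the problem and gives the lower-bound tools. Section 4 presents the protocol and the characterizations. Section 5 treats personalization. Sections 6–8 cover related work, limitations and conclusions. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Privacy Definitions

Write $P(h)$ for the expectation of $h$ under $P$. Laws $P,Q$ are *$(\epsilon,\delta)$-indistinguishable* if $P(h)\le e^\epsilon Q(h)+\delta$ and $Q(h)\le e^\epsilon P(h)+\delta$ for all measurable $h$ with values in $[0,1]$.

A shuffle protocol is *$(\epsilon,\delta)$-DP* if changing one input yields $(\epsilon,\delta)$-indistinguishable multisets of messages. In personalized DP, changing the input of user $i$ has its own parameter $\epsilon_i$.

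Throughout, $0<\epsilon\le1$ and $0<\delta\le\epsilon/16$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

### 2.2 Poisson Processes

For a multiset $N$, let $N(A)$ be its count in $A$, and let $N+y$ denote $N$ with $y$ added. If $N$ is a Poisson process with finite intensity $\Lambda\nu$, where $\nu$ is finite, then [19]:

- **(P1)** $\int\psi(y)\,\mathbb E h(N+y)\,\Lambda(y)\,\nu(dy)=\mathbb E[h(N)\sum_{y\in N}\psi(y)]$.
- **(P2)** $\mathbb E\exp(\sum_{y\in N}\psi(y))=\exp\int(e^\psi-1)\Lambda\,d\nu$.
- **(P3)** Its density with respect to the process of intensity $\nu$ is $\exp(\int(1-\Lambda)d\nu)\prod_{y\in N}\Lambda(y)$.

## 3 Problem Formulation

### 3.1 Dummy Complexity

An *obfuscator* is a family $\mu=(\mu_x)_{x\in\mathbb X}$ of distributions on $\mathbb Y$. Each of $n$ users independently sends one report $y_i\sim\mu_{x_i}$. A *dummy pool* is any random finite multiset $F$ that is independent of the inputs and reports. The server sees $F+y_1+\dots+y_n$.

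**Definition 3.1 (Dummy Complexity).** $M^*(\mu;\epsilon,\delta)$ is the infimum of $\mathbb E|F|$ over pools that make this view $(\epsilon,\delta)$-DP.

Our bounds hold for every $n$. Changing the pool leaves the reports, and thus the zero-failure guarantee, untouched.

For sub-probability measures $\mu_x$, let $P_x$ be the law of $F+y$ with $y\sim\mu_x$, where nothing is added with the missing probability. Let $P_\varnothing$ be the law of $F$. We say that $F$ *$(\epsilon,\delta)$-hides* $\mu$ if every $P_x$ is $(\epsilon,\delta)$-indistinguishable from $P_\varnothing$. We use two observations.

- **(R1)** If the protocol is $(\epsilon,\delta)$-DP and $\mu_z(U)=0$, then $F|_U$ $(\epsilon,\delta)$-hides $(\mu_x|_U)_x$. Indeed, place everyone at $z$, move one user to $x$, and discard the messages outside $U$.
- **(R2)** If $|P_x(h)-P_\varnothing(h)|\le\frac\epsilon3P_\varnothing(h)+\delta'$ for all $x$ and all $h$ with values in $[0,1]$, then the protocol is $(\epsilon,4\delta')$-DP. This uses $(1+\epsilon/3)/(1-\epsilon/3)\le e^\epsilon$ and $1+e^\epsilon\le4$. Adding the other reports is post-processing.

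### 3.2 Lower Bounds for Arbitrary Pools

**Lemma 3.2 (Domination).** *If $F$ $(\epsilon,\delta)$-hides $\mu$, then $\mu_x(A)\le8\epsilon\,\mathbb EF(A)+2\delta$ for all $x$ and $A$.*

Going further requires a nonlinear test, since a few dense clusters of dummies can swamp a linear statistic. Our adversary fits the constant function $1$ to the messages by ridge regression. Dense clusters saturate the fit, while a fresh report still moves it.

**Theorem 3.3 (Regression Attack).** *Let $\pi,\rho$ be probability measures on $\mathbb X,\mathbb Y$. Let $\mu_x=f_x\rho$ be sub-probability measures with $f_x\le B$, where $B\ge1$. Let $H$ be a real separable Hilbert space, $\chi:\mathbb Y\to H$ a feature map, $T:H\to L^2(\pi)$ a linear contraction, and $\sigma>0$. Suppose that, for all $\beta\in H$ and $y\in\mathbb Y$,*

1. *$\|\chi(y)\|^2\le R$, and $d:=\int\|\chi\|^2d\rho>0$;*
2. *$\int\langle\beta,\chi\rangle^2d\rho\le\|\beta\|^2$;*
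3. *$\int f_x(y)(T\beta)(x)\,\pi(dx)=\sigma\langle\beta,\chi(y)\rangle$.*

*If $F$ $(\epsilon,\delta')$-hides $\mu$ and $\mathbb E|F|+1\le M$, then*
$$\sigma d\le20\big(\epsilon+\sqrt{\delta'B}\big)\big(M\sqrt{R/d}+\sqrt{MR}\big).$$

Both statements are proved in Appendix A.

## 4 Framework and Protocol Design

### 4.1 A Protocol Design

We split each report distribution into a part hidden by a random intensity, a part hidden by sampling noise, and a negligible remainder.

**Definition 4.1 (Cover).** An *$(\epsilon,\delta)$-cover* of $\mu$ consists of a finite measure $\nu$ and a map $\varphi:\mathbb Y\to\mathbb R^k$ with $\|\varphi(y)\|_2\le1$, such that every $\mu_x$ can be written as
$$\mu_x=(\langle b_x,\varphi\rangle+w_x)\,\nu+e_x,$$
where $e_x$ is a signed measure and
$$\|b_x\|_2\le\epsilon,\qquad \sup|w_x|\le\epsilon,\qquad \int w_x^2\,d\nu\le\epsilon^2,\qquad |e_x|(\mathbb Y)\le\delta .$$
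Let $D(\mu;\epsilon,\delta)$ be the infimum of $\nu(\mathbb Y)$ over covers, with $k$ unrestricted.

**Algorithm 1: Modulated dummies.** Given a cover and $\gamma\in(0,1]$, user $i$ proceeds as follows.

- **Step (i): Obfuscation.** Send $y_i\sim\mu_{x_i}$.
- **Step (ii): Background dummies.** Send the points of a Poisson process with intensity $(144\ell/n)\nu$.
- **Step (iii): Bursts.** Run $\mathrm{Poisson}(4\ell/n)$ bursts. In each, draw a secret $g\sim\mathcal N(0,I_k)$ and send the points of a Poisson process with intensity $12\gamma(\sqrt{8\ell}+\langle g,\varphi\rangle)_+\,\nu$.

**Theorem 4.2 (Differential Privacy Guarantee).** *Take an $(\epsilon,\delta/8)$-cover with $\nu(\mathbb Y)\le e^{2\ell}$ and $\|b_x\|_2\le\gamma\epsilon$ for all $x$. Then Algorithm 1 is $(\epsilon,\delta)$-DP and sends $O(\ell+\gamma\ell^{3/2})\,\nu(\mathbb Y)$ dummies in expectation.*

The proof (Appendix B) has three steps: (i) express the effect of one report as a compensated Poisson sum; (ii) trade its structured part for a Gaussian variable; (iii) bound the tails.

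If only $n^*$ users are guaranteed to be honest, replace $n$ by $n^*$. This multiplies the cost by $n/n^*$, and corrupted messages are post-processing, as in [1].

### 4.2 Dummy Complexity of General Randomizers

**Theorem 4.3 (Characterization).** *Let $\mathbb X,\mathbb Y$ be finite, and suppose that two of the distributions $\mu_x$ have disjoint supports. Then*
$$M^*(\mu;\epsilon,\delta)\ge c\min\{D(\mu;\epsilon,4\delta)/\ell^2,\ \epsilon/\delta\}.$$
*If $\delta\cdot D(\mu;\epsilon,\delta/8)\le\epsilon$, then*
$$c\,\ell^{-2}D(\mu;\epsilon,4\delta)\le M^*(\mu;\epsilon,\delta)\le C\,\ell^{3/2}D(\mu;\epsilon,\delta/8).$$

The constants do not depend on $|\mathbb X|$ or $|\mathbb Y|$. Zero failure implies the support condition whenever two locations are at least $2r$ apart.

The proof (Appendix C) sets up a game between a prior on locations and a reference measure on reports. Its saddle point supplies both an attack and a cover.

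### 4.3 Dummy Complexity of Shifted Randomizers

Let $\mathbb X=[-1,1]^2$ and $\mu_x(dy)=f(y-x)\,dy$. The *template* $f$ is a bounded probability density vanishing outside the open disc of radius $r\le1/4$. With $\hat f(\xi)=\int f(y)e^{-2\pi i\xi\cdot y}dy$, define
$$\Phi_f(\sigma)=\int_{\mathbb R^2}\min\Big\{\frac{|\hat f|}{\sigma},\frac{|\hat f|^2}{\sigma^2}\Big\}d\xi,\qquad d_f(\sigma)=\int_{\mathbb R^2}\frac{|\hat f|^2}{|\hat f|^2+\sigma^2}\,d\xi .$$

**Theorem 4.4 (Fourier Law).** *If $\delta\le\epsilon^2/\|f\|_\infty$, then*
$$c\sup_{\sigma\ge\epsilon}\frac{\sigma\,d_f(\sigma)}{\epsilon}\le M^*\le C\Big(\ell^2\,\Phi_f(\epsilon\sqrt\ell)+\frac{\ell\|f\|_\infty}{\epsilon}\Big).$$
*If also $\|f\|_\infty\le\kappa/r^2$, then $c\,\Phi_f(\epsilon)/\ln(e/\epsilon)\le M^*\le C\kappa\,\ell^{3/2}\,\Phi_f(\epsilon)$.*

For a uniform template, taking the quadratic branch at every frequency recovers PLODA's bound, by Parseval's identity. Correlation replaces the quadratic cost by a linear one at frequencies with $|\hat f|>\epsilon$. Up to logarithms, no pool gains more.

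### 4.4 Uniform and Other Concrete Randomizers

**Corollary 4.5.** *Let $f(y)=r^{-2}f_1(y/r)$ and $\delta\le\epsilon^2/\|f\|_\infty$. Constants may depend on $f_1$.*

*(a) If $f_1(y)=g(\|y\|)\mathbf 1_{\|y\|<1}$ with $g\in C^1[0,1]$ and $g(1)>0$, then*
$$c\,r^{-2}\epsilon^{-4/3}\le M^*\le C\,r^{-2}(\ell/\epsilon)^{4/3}.$$

*(b) If $f_1\propto(1-\|y\|^2)_+^\alpha$ with $\alpha>0$, then $M^*=\tilde\Theta\big(r^{-2}\epsilon^{-\max\{1,\,4/(3+2\alpha)\}}\big)$.*

*(c) If $f_1$ is uniform on the axis-parallel square inscribed in the unit disc, then $M^*=\tilde\Theta(r^{-2}\epsilon^{-1})$.*

Part (a) covers the uniform, truncated planar Laplace and truncated Gaussian templates suggested in [1]. Its lower bound loses no logarithm. Appendix D proves the theorem and the corollary.

## 5 Personalized Regions and Radii

We now let the designer choose the obfuscator as well.

### 5.1 Irregular Service Regions

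Acceptable reports might follow roads or delivery zones. Partition a finite $\mathbb Y$ into $Kd$ nonempty cells, with integers $K\ge4$ and $d\ge1$. A user's private input is any set $A$ of $d$ cells. Zero failure means that the report lies in $A$.

**Theorem 5.1 (Square-Root Law).** *Let $\delta\le\epsilon^3/K$ and $m_0=K\min\{\sqrt d/\epsilon,\ 1/\epsilon^2\}$. The infimum of $M^*$ over all zero-failure obfuscators lies between $c\,m_0/\ell^2$ and $C\ell^{3/2}m_0$.*

Deterministic rounding must use at least $Kd-d+1$ cells. At $d\approx1/\epsilon$, both rounding with padding and PLODA cost $\tilde\Theta(K\epsilon^{-2})$, while the optimum is $\tilde\Theta(K\epsilon^{-3/2})$. For $d\ge\epsilon^{-2}$, PLODA's area bound is optimal up to logarithms.

### 5.2 Heterogeneous Radii

Let $\mathbb X=[-1,1]^2$, and give user $i$ a fixed failure radius $r_i\in[r_{\min},r_{\max}]\subseteq(0,1/4]$. Put $J=2+\log_2(r_{\max}/r_{\min})$.

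With $M$ dummies, PLODA gives $\epsilon_i=O(\sqrt{\ell/(Mr_i^2)})$. A separate negative binomial pool for each scale gives $O(J\ell/(Mr_i^2))$. Sharing one pool saves a further factor of order $\min\{J,\sqrt\ell\}$.

**Theorem 5.2 (One Pool for All Radii).**

*(a) For every $M>0$ there is a zero-failure protocol with $M$ expected dummies, generated by the users without coordination, that gives each user $i$ privacy $(\epsilon_i,\delta)$ with*
$$\epsilon_i=C\,\frac{\ell+J\sqrt\ell}{M r_i^2},$$
*whenever this value is at most $1$.*

*(b) Take any zero-failure obfuscators, possibly user-specific, and any dummy pool of mean size $M$. If user $i$ has privacy $(\epsilon_i,\delta)$ with $4\sqrt\delta\le\epsilon_i\le1$, then $\epsilon_i\ge c\,\ell/(Mr_i^2)$.*

Part (b) is the standard one-sided padding argument (see [9, 10]), included for comparison. For $J=O(\sqrt\ell)$, part (a) matches it: each user does as well, up to a constant, as if the whole pool had been designed for that user's radius. Appendix E proves both theorems.

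## 6 Related Work

### 6.1 Dummies and Shuffling

The framework, shifted randomizers and personalized radii come from [1]. Independent cover messages are analyzed in [2–5].

Ghazi et al. [6] introduced the overdispersed dummy counts that turn $\epsilon^{-2}$ into $\epsilon^{-1}$ for a counter. They later added negative binomial noise on groups of messages [7], which is the closest precursor of our constructions. Wally [8] applies such padding to retrieval. One-sided noise for counts is studied in [9, 10]. These works do not determine the best pool for a prescribed randomized report.

### 6.2 Geometric Techniques

Factorization norms govern the error of private linear queries [11, 12]. Definition 4.1 adapts that idea to nonnegative point noise, whose cost is its total mass. The exponent $4/3$ is familiar from geometric discrepancy and $\epsilon$-approximations [13, 14], and [15] relates discrepancy to private range counting.

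Our attack is a correlation test in the tradition of tracing [16]. The saddle point combines the log-determinant game of [17] with a change of density in the spirit of Lewis [18].

## 7 Discussions

**Scope.** The lower bounds concern input-independent dummies, as in PLODA. They do not cover dummies adapted to locations or reports. Section 4 and Theorem 5.1 leave gaps that are powers of $\ell$. We do not know whether the term $J\sqrt\ell$ in Theorem 5.2 is necessary.

**Deployment.** The gains are asymptotic and the constants are not optimized. For the disc, our bound improves on PLODA when $\epsilon\ll\ell^{-1/2}$. A few users send large bursts, so PLODA's per-user rate limit and its poisoning bound do not carry over. We make no claim about distribution estimation.

## 8 Conclusion

For input-independent dummies and small $\delta$, the spectrum of a shifted obfuscator of density $O(r^{-2})$ determines its cost up to logarithms. Better dummies lower PLODA's exponent from $2$ to $4/3$, and no further. Reaching exponent $1$ requires a different obfuscator, and a square or a sufficiently tapered disc is enough.

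## References

[1] S. Wang, H. Wu, Y. Peng, P. Zhao, W. Ren, C. Dong, J. Li, J. Weng. Revisit location privacy protection: A service failure perspective. Manuscript.

[2] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.

[3] S. Takagi, S. P. Liew. Analysis of shuffling beyond pure local differential privacy. PODS 2026.

[4] Y. Kawamoto, T. Murakami. Local obfuscation mechanisms for hiding probability distributions. arXiv:1812.00939.

[5] X. Li et al. Privacy enhancement via dummy points in the shuffle model. arXiv:2009.13738.

[6] B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh. Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead. ICML 2020.

[7] B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh, A. Sinha. Differentially private aggregation in the shuffle model: Almost central accuracy in almost a single message. ICML 2021.

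[8] H. Asi et al. Wally: Batched private nearest neighbor search at scale. arXiv:2406.06761.

[9] B. Case, J. Honaker, M. Movahedi. The privacy-preserving padding problem. arXiv:2110.08177.

[10] V. Feldman, A. McMillan, K. Talwar. Counting on dummies. arXiv:2610.42139.

[11] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: The sparse and approximate cases. STOC 2013.

[12] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.

[13] J. Beck. Irregularities of distribution I. Acta Mathematica, 1987.

[14] J. Matoušek, E. Welzl, L. Wernisch. Discrepancy and approximations for bounded VC-dimension. Combinatorica, 1993.

[15] S. Muthukrishnan, A. Nikolov. Optimal private halfspace counting via discrepancy. STOC 2012.

[16] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

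[17] S. Diggavi, T. Cover. The worst additive noise under a covariance constraint. IEEE Trans. Inf. Theory, 2001.

[18] D. R. Lewis. Finite dimensional subspaces of $L_p$. Studia Mathematica, 1978.

[19] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.

[20] E. Stein, G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton, 1971.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.2

Let $a=\mathbb EF(A)$, $k=\lfloor2a\rfloor+1$ and $h(N)=\min\{N(A),k\}/k$. Markov's inequality gives $\mathbb P[F(A)<k]\ge1/2$. Since $e^\epsilon-1\le2\epsilon$,
$$\frac{\mu_x(A)}{2k}\le P_x(h)-P_\varnothing(h)\le\frac{2\epsilon a}{k}+\delta .$$
Hence $\mu_x(A)\le4\epsilon a+2\delta(2a+1)\le8\epsilon a+2\delta$. ∎

### A.2 Proof of Theorem 3.3

**Step (i): The statistic.** Put $\lambda=16(MR/d+R)$. For a multiset $F$, let
$$A_F=\lambda I+\sum_{y\in F}\chi(y)\otimes\chi(y),\qquad \beta_F=A_F^{-1}\sum_{y\in F}\chi(y).$$
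The vector $\beta_F$ minimizes $\lambda\|\beta\|^2+\sum_{y\in F}(1-\langle\beta,\chi(y)\rangle)^2$. Comparison with $\beta=0$ gives
$$\|\beta_F\|^2\le|F|/\lambda.\tag{1}$$
The test for location $x$ is $\tau_x(F)=(T\beta_F)(x)$. It is jointly measurable once we fix a measurable version of $(x,y)\mapsto(T\chi(y))(x)$, since $\beta_F$ is a finite combination of features.

**Step (ii): A report moves the statistic.** Let $q(y)=\langle\chi(y),A_F^{-1}\chi(y)\rangle$. The Sherman–Morrison formula gives
$$\langle\chi(y),\beta_{F+y}-\beta_F\rangle=\frac{q}{1+q}\big(1-\langle\beta_F,\chi(y)\rangle\big)\ge q-q^2-q\,|\langle\beta_F,\chi(y)\rangle|.\tag{2}$$
We have $A_F^{-1}\succeq\lambda^{-1}I-\lambda^{-2}\sum_{y'\in F}\chi(y')\otimes\chi(y')$. Conditions 1 and 2 therefore give
$$\mathbb E\!\int q\,d\rho\ge\frac d\lambda-\frac{MR}{\lambda^2}.$$
Also $q\le\|\chi\|^2/\lambda$, so $\int q^2d\rho\le Rd/\lambda^2$. By Cauchy–Schwarz, condition 2 and (1),
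$$\mathbb E\!\int q\,|\langle\beta_F,\chi\rangle|\,d\rho\le\frac{\sqrt{Rd}}\lambda\sqrt{\frac M\lambda}\le\frac d{4\lambda}.$$
Since $(MR+Rd)/\lambda^2=d/(16\lambda)$, the left side of (2) has mean at least $d/(2\lambda)$ over $F$ and an independent $y\sim\rho$. Applying condition 3 to $\beta_{F+y}-\beta_F$ yields
$$\mathbb E_{x\sim\pi}[P_x(\tau_x)-P_\varnothing(\tau_x)]\ge\frac{\sigma d}{2\lambda}.\tag{3}$$

**Step (iii): Privacy limits the movement.** Let $p,p_0$ be densities of $P_x,P_\varnothing$, and put $\zeta=(p-e^\epsilon p_0)_++(p_0-e^\epsilon p)_+$. Then
$$|p-p_0|\le2\epsilon p_0+\zeta,\qquad \zeta\le p+p_0,\qquad \int\zeta\le2\delta'.$$
By Cauchy–Schwarz,
$$P_x(\tau_x)-P_\varnothing(\tau_x)\le2\epsilon\sqrt{P_\varnothing(\tau_x^2)}+\sqrt{2\delta'\big(P_x(\tau_x^2)+P_\varnothing(\tau_x^2)\big)}.$$
As $T$ is a contraction and $f_x\le B$, (1) gives
$$\mathbb E_\pi P_\varnothing(\tau_x^2)\le M/\lambda,\qquad \mathbb E_\pi P_x(\tau_x^2)\le(1+B)M/\lambda.$$
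So the left side of (3) is at most $(2\epsilon+\sqrt{6\delta'B})\sqrt{M/\lambda}$. Substituting $\lambda$ proves the theorem. ∎

## B Proof of Theorem 4.2

Put $t=\sqrt{8\ell}$ and $s=\lceil\ell\rceil$. The expected pool size is at most $(144\ell+48\gamma\ell(t+1))\nu(\mathbb Y)$.

The total number of bursts is $\mathrm{Poisson}(4\ell)$. It is below $s$ with probability at most $e^{\ell-4\ell(1-1/e)}\le e^{-\ell}$. Additional bursts are post-processing, so we analyze exactly $s$ of them. Given $g=(g_1,\dots,g_s)$, the pool $N$ is Poisson with intensity $\Lambda\nu$, where
$$\Lambda=144\ell+12\gamma\sum_{j=1}^s(t+\langle g_j,\varphi\rangle)_+ .$$
Fix $x$ and a test $h$ with values in $[0,1]$. Write $u=\langle b_x,\varphi\rangle$ and $w=w_x$.

**Step (i): One added report.** Define
$$\Delta_\psi=\sum_{y\in N}\frac{\psi(y)}{\Lambda(y)}-\int\psi\,d\nu.$$
We have $P_x(h)-P_\varnothing(h)=\int\mathbb E[h(N+y)-h(N)]\,\mu_x(dy)$. By (P1), this differs from $\mathbb E[h\,(\Delta_u+\Delta_w)]$ by at most $|e_x|(\mathbb Y)\le\delta/8$.

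**Step (ii): Integration by parts.** Let $\theta(y)$ be the fraction of indices $j$ with $t+\langle g_j,\varphi(y)\rangle>0$. Let $\partial$ be the directional derivative that moves every $g_j$ by $b_x/(12\gamma s)$. Then $\partial\Lambda=u\theta$.

For a fixed configuration $N$, the density $p(g,N)$ in (P3) is locally Lipschitz in $g$, and it and its gradient grow at most polynomially. Almost everywhere, $\partial p=p\,\Delta_{u\theta}$. Gaussian integration by parts, followed by integration against $h$, gives
$$\mathbb E[h\,\Delta_{u\theta}]=\mathbb E[hZ],\qquad Z=\frac1{12\gamma s}\sum_j\langle g_j,b_x\rangle .$$
The variable $Z$ is centered Gaussian with variance at most $\epsilon^2/(144\ell)$. The remaining part of $\Delta_u$ satisfies
$$\mathbb E|\Delta_{u(1-\theta)}|\le2\,\mathbb E\!\int|u|(1-\theta)\,d\nu\le2\nu(\mathbb Y)e^{-t^2/2}\le e^{-\ell}.$$

**Step (iii): Tails.** Let $\eta=12\ell/\epsilon$, so that $|\eta w/\Lambda|\le1$. Apply (P2) conditionally on $g$, with $e^z-1-z\le z^2$ for $|z|\le1$:
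$$\mathbb Ee^{\pm\eta\Delta_w}\le\exp\Big(\frac{\eta^2}{144\ell}\int w^2d\nu\Big)\le e^\ell .$$
Likewise $\mathbb Ee^{\pm\eta Z}\le e^\ell$. Since $z_+\le e^{\eta z}/\eta$, each $V\in\{\Delta_w,Z\}$ obeys
$$\mathbb E(|V|-\epsilon/6)_+\le(2/\eta)e^{\ell-2\ell}\le e^{-\ell}.$$
Consequently $|\mathbb E[hV]|\le\frac\epsilon6P_\varnothing(h)+e^{-\ell}$.

Thus (R2) applies with $\delta'=\delta/8+3e^{-\ell}$. Including the event of too few bursts, the final parameter is $\delta/2+13e^{-\ell}=\delta$. ∎

## C Proof of Theorem 4.3

The upper bound is Theorem 4.2 with $\gamma=1$, applied to a cover of mass at most $2D(\mu;\epsilon,\delta/8)$.

For the lower bound, take a private pool with $M=\mathbb E|F|\le\epsilon/\delta$. We build an $(\epsilon,4\delta)$-cover of mass $O(\ell^2M)$. This proves the first display. The lower bound in the second follows because $D$ is nonincreasing in $\delta$.

**Step (i): Reduction to bounded densities.** By the support assumption, $\mathbb Y$ splits into two sets, each null for some $\mu_z$. So (R1) applies to each. Lemma 3.2 gives $1\le8\epsilon M+4\delta$, and hence $M\ge1/(16\epsilon)$.

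It suffices to find an $(\epsilon,2\delta)$-cover on each of the two sets. To merge them, double the measures, put the features in separate coordinates, concatenate the $b_x$, and halve $b_x$ and $w_x$.

Fix one of the sets. Let $\nu_F(y)=\mathbb EF(\{y\})$ on it, and let $U$ be the support of $\nu_F$. Put $\mu'_x=\min\{\mu_x,8\epsilon\nu_F\}$. By Lemma 3.2 this discards mass at most $2\delta$, which we assign to $e_x$. It follows that $F|_U$ $(\epsilon,7\delta)$-hides $\mu'$. We may assume that some $\mu'_x$ is nonzero.

Let $\rho_0=\nu_F/\nu_F(U)$ and $B=16\epsilon M\ge1$. For every probability vector $\rho\ge\rho_0/2$ on $U$, the density $f_x=\mu'_x/\rho$ is at most $B$. Moreover $7\delta B\le112\epsilon^2$.

**Step (ii): A saddle point.** Let $\mathcal S=\{\epsilon,2\epsilon,\dots,2^{L-1}\epsilon\}$, where $L$ is the least integer with $2^{L-1}\epsilon\ge\sqrt B$. Since $\sqrt B/\epsilon\le4/\sqrt\delta$, we have $L=O(\ell)$.

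For a prior $\pi$ and $\rho\ge\rho_0/2$, put $G=\sum_x\pi_x\mu'_x{\mu'_x}^{\!\top}$, $P=\mathrm{diag}(\rho)$, and
$$\Psi(\pi,\rho)=\sum_{\sigma\in\mathcal S}\sigma\big[\log\det(\sigma^2P+G)-\log\det(\sigma^2P)\big].$$
This is concave in $\pi$. It is convex in $\rho$, because each bracket equals $\int_0^1\mathrm{tr}[G(\sigma^2P+tG)^{-1}]\,dt$ and matrix inversion is convex. The minimax theorem gives a saddle point $(\pi,\rho)$.

Let $v_j$ be an orthonormal eigenbasis of $\mathbb E_\pi[f_x\otimes f_x]$ in $L^2(\rho)$, with eigenvalues $s_j^2$. Their sum is at most $B$. Define
$$\omega(s)=\sum_{\sigma\in\mathcal S}\frac{\sigma}{s^2+\sigma^2},\qquad d_\sigma=\sum_j\frac{s_j^2}{s_j^2+\sigma^2},\qquad V=\sum_{\sigma\in\mathcal S}\sigma d_\sigma .$$
Using $(\sigma^2P+G)^{-1}=\sum_jv_jv_j^\top/(\sigma^2+s_j^2)$ and $P^{-1}=\sum_jv_jv_j^\top$, we obtain
$$\frac{\partial\Psi}{\partial\pi_x}=\sum_j\omega(s_j)\langle f_x,v_j\rangle_\rho^2,\qquad -\frac{\partial\Psi}{\partial\rho_y}=\sum_j\omega(s_j)s_j^2v_j(y)^2 .$$
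These average to $V$ under $\pi$ and $\rho$, respectively. Move $\pi$ toward the point mass at $x$, and move $\rho$ toward $(\rho_0+\mathbf 1_y)/2$. First-order optimality gives, for all $x$ and $y$,
$$\sum_j\omega(s_j)\langle f_x,v_j\rangle_\rho^2\le V,\qquad \sum_j\omega(s_j)s_j^2v_j(y)^2\le2V.\tag{4}$$
In particular $V>0$.

**Step (iii): The attack bounds $V$.** Choose $\sigma\in\mathcal S$ with $\sigma d_\sigma\ge V/L$. For $s_j>0$, the functions $u_j(x)=\langle f_x,v_j\rangle_\rho/s_j$ are orthonormal in $L^2(\pi)$, and $\mathbb E_\pi[f_x(y)u_j(x)]=s_jv_j(y)$. On these indices set
$$\chi_j(y)=\frac{s_jv_j(y)}{\sqrt{s_j^2+\sigma^2}},\qquad T\beta=\sum_j\frac{\sigma\beta_ju_j}{\sqrt{s_j^2+\sigma^2}}.$$
The conditions of Theorem 3.3 hold with $d=d_\sigma$ and, by (4), $R=2V/\sigma\le2Ld_\sigma$. Since $M+1\le17M$ and $\sigma\ge\epsilon$,
$$V/L\le C\big(\epsilon M\sqrt L+\sqrt{\epsilon MV}\big).$$
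Therefore $V\le CL^2\epsilon M$.

**Step (iv): The cover.** Some $\sigma\in\mathcal S$ lies between $\max\{s_j,\epsilon\}$ and twice that value. Hence $\omega(s_j)\ge1/(4\max\{s_j,\epsilon\})$.

Put $m=16M+6V/\epsilon$ and $\nu=m\rho$. For the indices with $s_j>\epsilon$, define
$$\varphi_j=\sqrt{\frac{s_j}{8V}}\;v_j,\qquad b_{x,j}=\frac1m\sqrt{\frac{8V}{s_j}}\,\langle f_x,v_j\rangle_\rho ,$$
and let $w_x=f_x/m-\langle b_x,\varphi\rangle$. By (4), $\|\varphi(y)\|\le1$ and $\|b_x\|\le6V/m\le\epsilon$. Also $|w_x|\le(B+6V)/m=\epsilon$, and
$$\int w_x^2\,d\nu=\frac1m\sum_{s_j\le\epsilon}\langle f_x,v_j\rangle_\rho^2\le\frac{4\epsilon V}m\le\epsilon^2 .$$
This is a cover of mass $m=O(\ell^2M)$. ∎

## D Proofs for Shifted Randomizers

### D.1 Proof of Theorem 4.4

**Lower bound.** Let $U=[-\frac14,\frac34]^2$ and $W=[-\frac12,1]^2$. Reports from $(-1,-1)$ miss $U$, so (R1) applies. Reports from the center of $U$ stay in $U$, so Lemma 3.2 gives $M=\mathbb E|F|\ge1/16$.

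Let $\rho$ be Lebesgue measure on $U$, let $\pi$ be uniform on $W$, and let $H=L^2(\mathbb R^2)$. Fix $\sigma\ge\epsilon$. Define the real even function $k$ by
$$\hat k=|\hat f|\big/\sqrt{|\hat f|^2+\sigma^2},$$
and put $\chi(y)=k(\cdot-y)$. Condition 1 of Theorem 3.3 holds with $R=d=d_f(\sigma)$. Condition 2 holds because $|\hat k|\le1$.

Let $S$ be the Fourier multiplier $\sigma\hat k/\hat f$, set to zero where $\hat f=0$. It is a real contraction. As $W$ has area $9/4$, the map $T\beta=\frac32(S\beta)|_W$ is a contraction into $L^2(\pi)$. For $y\in U$, the function $f(y-\cdot)$ vanishes outside $W$, so
$$\int f(y-x)(T\beta)(x)\,\pi(dx)=\tfrac23(f*S\beta)(y)=\tfrac23\sigma\langle\beta,\chi(y)\rangle .$$

Theorem 3.3 with $B=\|f\|_\infty$ gives $\sigma d\le C\epsilon(M+\sqrt{Md})$. Thus either $\sigma d\le C'\epsilon M$ or $\sigma^2d\le C'\epsilon^2M$. Since $\sigma\ge\epsilon$, both imply $M\ge c\,\sigma d/\epsilon$.

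**Upper bound.** Put $\tau=\epsilon\sqrt\ell$. By averaging over translates, some translate $\mathcal L$ of $\frac14\mathbb Z^2$ satisfies
$$\frac1{16}\sum_{\xi\in\mathcal L}\min\Big\{\frac{|\hat f(\xi)|}\tau,\frac{|\hat f(\xi)|^2}{\tau^2}\Big\}\le\Phi_f(\tau).$$
Let $E=\{\xi\in\mathcal L:|\hat f(\xi)|>\tau\}$, a finite set. Put $\Gamma=\frac1{16}\sum_E|\hat f|$ and $v=\frac1{16}\sum_{\mathcal L\setminus E}|\hat f|^2$. Then
$$\sqrt\ell\,\Gamma/\epsilon+v/\epsilon^2\le\ell\,\Phi_f(\tau).\tag{5}$$

In $L^2([-2,2]^2)$ we have the orthogonal expansion
$$f(y-x)=\sum_{\xi\in\mathcal L}c_\xi e^{2\pi i\xi\cdot y},\qquad c_\xi=\hat f(\xi)e^{-2\pi i\xi\cdot x}/16 .$$
For each $\xi\in E$, introduce the pairs of coordinates
$$\varphi_\xi(y)=\sqrt{\tfrac{|\hat f(\xi)|}{16\Gamma}}\,(\cos2\pi\xi\!\cdot\!y,\ \sin2\pi\xi\!\cdot\!y),\qquad b'_{x,\xi}=\sqrt{\tfrac{16\Gamma}{|\hat f(\xi)|}}\,(\mathrm{Re}\,c_\xi,\ -\mathrm{Im}\,c_\xi).$$
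If $E$ is empty, take both vectors to be zero. Then $\|\varphi\|\le1$ and $\|b'_x\|=\Gamma$.

The remainder $w'_x=f(\cdot-x)-\langle b'_x,\varphi\rangle$ is the real part of the sum over $\mathcal L\setminus E$. So its squared $L^2$ norm on the box is at most $v$, and $|w'_x|\le\|f\|_\infty+\Gamma$.

Let $m=\ell\,\Phi_f(\tau)+\|f\|_\infty/\epsilon$, and let $\nu$ be $m$ times Lebesgue measure on the box. By (5), $b'_x/m$ and $w'_x/m$ form a cover with $e_x=0$ and $\gamma=\ell^{-1/2}$. By Parseval's identity its mass satisfies $16m\le32\|f\|_\infty/\epsilon^2\le e^{2\ell}$. Theorem 4.2 gives $O(\ell m)$ dummies.

**The final statement.** Sum the lower bound over $\sigma=2^j\epsilon\in[\epsilon,2)$. For $0\le s\le1$,
$$\sum_\sigma\frac{\sigma s^2}{s^2+\sigma^2}\ge\frac{s^2}{4\max\{s,\epsilon\}},$$
which gives $M^*\ge c\,\Phi_f(\epsilon)/\ln(e/\epsilon)$.

For the upper bound, $\ell^2\Phi_f(\tau)\le\ell^{3/2}\Phi_f(\epsilon)$. Also $|\hat f|\ge1/2$ for $\|\xi\|\le1/(6r)$, so $\Phi_f(\epsilon)\ge c/(r^2\epsilon)$. This absorbs the term $\ell\|f\|_\infty/\epsilon$, and necessarily $\kappa\ge1/\pi$. ∎

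### D.2 Proof of Corollary 4.5

The quantities $\Phi_f$, $d_f$ and $\|f\|_\infty$ all scale as $r^{-2}$, so it suffices to estimate them for $f_1$. Write $z=\|\xi\|$. Suppose that, as $z\to\infty$,
$$\hat f_1(\xi)=z^{-a}\big(A\cos(2\pi z-\phi)+o(1)\big),\qquad A\ne0,\quad1<a<2.\tag{6}$$
Then $|\hat f_1|\le Cz^{-a}$, and integration gives $\Phi_{f_1}(\sigma)\le C\sigma^{-2/a}$ for all $\sigma>0$.

For small $\epsilon$, the set $\{|\hat f_1|\ge\epsilon\}$ has area at least $c\epsilon^{-2/a}$. So $d_{f_1}(\epsilon)\ge c\epsilon^{-2/a}$, and monotonicity extends this to all $\epsilon\le1$.

**(a)** The radial Fourier formula [20, Ch. IV] and integration by parts give
$$\hat f_1(\xi)=\frac1z\Big[g(1)J_1(2\pi z)-\int_0^1g'(s)\,s\,J_1(2\pi zs)\,ds\Big].$$
The Bessel functions of order $p\ge0$ satisfy
$$J_p(t)=\sqrt{2/(\pi t)}\cos(t-p\pi/2-\pi/4)+O(t^{-3/2}).$$
By the Riemann–Lebesgue lemma, the integral is $o(z^{-1/2})$. Thus (6) holds with $a=3/2$. Theorem 4.4 gives both bounds, since $\ell^2(\epsilon\sqrt\ell)^{-4/3}=(\ell/\epsilon)^{4/3}$.

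**(b), (c)** In (b), $\hat f_1$ is a constant multiple of $z^{-\alpha-1}J_{\alpha+1}(2\pi z)$ [20, Ch. IV]. For $\alpha<1/2$, this gives (6) with $a=\alpha+3/2$.

For $\alpha\ge1/2$, and for the square, $|\hat f_1(\xi)|\le C(1+|\xi_1|)^{-1}(1+|\xi_2|)^{-1}$. The set $\{|\hat f_1|>t\}$ then has area $O(t^{-1}\ln(e/t))$ for $t\le1$. Integrating over levels gives $\Phi_{f_1}(\epsilon)=O(\epsilon^{-1}\ln^2(e/\epsilon))$. The lower bound follows by taking $\sigma=1$. ∎

## E Proofs for Section 5

### E.1 Proof of Theorem 5.1

Let $N=Kd$.

**Upper bound.** Choose one representative per cell, and report a uniform representative in $A$. Give each representative $\nu$-mass $m/N$, so that $\mu_A=(K/m)\mathbf 1_A\,\nu$. There are two covers:

- With $b_A=0$ and $w_A=(K/m)\mathbf 1_A$, take $m=K/\epsilon^2$.
- With $\varphi$ mapping representatives to distinct basis vectors, $b_A=(K/m)\mathbf 1_A$ and $w_A=0$, take $m=K\sqrt d/\epsilon$.

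The smaller mass is $m_0\le1/\delta$, so Theorem 4.2 applies.

**Lower bound.** Take any zero-failure obfuscator and any $(\epsilon,4\delta)$-cover of mass $m$. Call a cell *light* if its $\nu$-mass is at most $2m/N$. There are $N'\ge N/2$ light cells.

Choose $A$ uniformly among the $d$-subsets of light cells, and put $p=d/N'\le1/2$. Let $z=\mathbf 1_A-p$ on light cells and $z=0$ elsewhere. Then $\int z\,d\mu_A\ge1/2$ and $|\int z\,de_A|\le1/4$. Hence
$$\frac14\le\epsilon\Big\|\int z\varphi\,d\nu\Big\|+\epsilon\Big(\int z^2d\nu\Big)^{1/2}.$$
The vector of cell values of $z$ has mean zero and covariance at most $pI$. Therefore
$$\mathbb E\Big\|\int z\varphi\,d\nu\Big\|^2\le d\,(2m/N)^2,\qquad\mathbb E\int z^2d\nu\le2m/K .$$
So $\frac14\le2\epsilon m/(K\sqrt d)+\epsilon\sqrt{2m/K}$, which forces $m\ge cm_0$. Two disjoint regions exist and $\epsilon/\delta\ge m_0$, so Theorem 4.3 completes the proof. ∎

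### E.2 Proof of Theorem 5.2

**(a) Construction.** Build the quadtree on $[-1,1]^2$. User $i$ takes the coarsest level whose cells have diameter below $r_i$, and reports a uniform point of the cell containing $x_i$. This never fails, and the cell has area at least $r_i^2/8$. The radii span at most $J$ consecutive levels.

Let $b=\lceil\sqrt\ell\rceil$, $k=6\ell+1$ and $a>0$. Call every $b$-th of these levels an *anchor* level, starting from the coarsest. Draw independently:

- an exponential variable $E_Q$ with mean $3ab$ for every cell $Q$ on these levels;
- a Gamma variable $G_A$ with shape $k$ and scale $a$ for every anchor cell $A$.

Given these weights, the pool $N$ is Poisson with intensity $\sum_QE_Q\mathbf 1_Q+\sum_AG_A\mathbf 1_A$. By additivity of Gamma variables, the users generate it by each running a private copy with all shapes divided by $n$.

The mean size is at most $4a(3bJ+k\lceil J/b\rceil)=O(a(\ell+J\sqrt\ell))$. Choose $a$ so that the mean size equals $M$.

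**Privacy.** Fix $h$ with values in $[0,1]$, and let $\bar h$ be its conditional mean given the weights. Define the additive set function
$$I(S)=\int_S\mathbb E[h(N+y)-h(N)]\,dy .$$
By (P1) and (P3), $I(Q)=\mathbb E[\partial\bar h/\partial E_Q]$. Integrating by parts against the exponential density gives a one-sided bound for every cell:
$$I(Q)=\frac{\mathbb E\bar h-\mathbb E[\bar h|_{E_Q=0}]}{3ab}\le\frac{P_\varnothing(h)}{3ab}.\tag{7}$$

For an anchor cell, integrate against the Gamma density instead, and split at $G_A=(k-1)a/2$:
$$I(A)=\mathbb E\Big[\bar h\Big(\frac1a-\frac{k-1}{G_A}\Big)\Big]\ge-\frac{P_\varnothing(h)}a-\frac1a\,\mathbb P\Big[\mathrm{Gamma}(k-1,1)<\frac{k-1}2\Big].$$
A Chernoff bound shows that the last probability is at most $(\sqrt e/2)^{6\ell}\le e^{-\ell}$.

Every cell $Q$ lies in an anchor $A$ such that $A\setminus Q$ is a disjoint union of at most $3(b-1)$ cells. Applying (7) to those cells gives
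$$I(Q)=I(A)-I(A\setminus Q)\ge-\big(2P_\varnothing(h)+e^{-\ell}\big)/a .$$
For a user reporting in $Q$, we have $P_x(h)-P_\varnothing(h)=I(Q)/\mathrm{area}(Q)$. Thus
$$|P_x(h)-P_\varnothing(h)|\le\frac{16}{ar_i^2}\big(P_\varnothing(h)+e^{-\ell}\big).$$
The argument of (R2) gives privacy $(48/(ar_i^2),\delta)$ whenever $48/(ar_i^2)\le1$. Substituting $a$ proves (a).

**(b)** Place all users at $(-1,-1)$, and write $\epsilon=\epsilon_i$. The square $[-\frac14,\frac34]^2$ receives no reports and contains at least $1/(16r_i^2)$ disjoint open discs of radius $r_i$.

Moving user $i$ to the center of such a disc $S$ raises its count by exactly one. Hence
$$\mathbb P[F(S)\le j]\le e^\epsilon\,\mathbb P[F(S)\le j-1]+\delta ,$$
and by induction $\mathbb P[F(S)<j]\le\delta e^{\epsilon j}/\epsilon$.

Take $j=\lfloor\epsilon^{-1}\ln(\epsilon/(2\delta))\rfloor$. Since $\epsilon\ge4\sqrt\delta$, we obtain $\mathbb EF(S)\ge j/2\ge c\ell/\epsilon$. Summing over the discs proves (b). ∎
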